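# On the duals of composed optimization problems that are convex for all affine data

Claude

*Autonomous unpublished manuscript*

**Abstract** Conjugate duality for composed optimization problems is usually developed for convex inner functions and convex, componentwise increasing outer functions. We show that, up to a change of scale, these assumptions are necessary. They can always be achieved if the inner functions are continuous on open convex sets and the composition stays convex under independent affine substitutions into them. Nothing else is assumed about the outer functions. Each inner function is replaced by at most two canonical convex rescalings, which do not depend on the outer function. The Fenchel-Lagrange dual written in these scales then has the value of the Lagrange dual, and strong duality holds under a Slater-type condition. The independence of the substitutions cannot be dropped. If a single scalar variable enters twice, an inner function of $n\ge5$ variables may require $n-3$ dual variables instead of one.

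**Key words** Convex programming, Conjugate duality, Composed functions, Least convex representations

**AMS subject classification** 49N15, 52A41, 90C25

## 1 Introduction

Many convex functions arise as compositions $f(F_1,\dots,F_m)$, and one would like to dualize them piece by piece. Often, however, the pieces are not convex. The Euclidean norm is a concave function of a sum of squares, and $\log\sum_j e^{z_j}$ is a concave function of a sum of exponentials. For such a representation, a dual problem built from the conjugates of the pieces may have a gap although the Lagrange dual has none.

Wanka, Boţ and Vargyas [15] compared the Lagrange, Fenchel and Fenchel-Lagrange duals of a composed problem. Under a Slater-type condition, they proved that the three values agree when the inner functions are convex and the outer ones are convex and componentwise increasing. Their main tool is the conjugate formula of Kutateladze [12]. This formula has been extended to general ordering cones and weaker regularity conditions (see [1], [2] and [3]). Vielma [14] recently derived it from the convexity of $(x,q)\mapsto f(F(x)+q)$. All these results require the outer function to be convex. The same composition rule underlies disciplined convex programming [9].

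The aim of this paper is to decide how far these assumptions restrict the class of convex problems. If the composition rule proves that $f(F_1(x),\dots,F_m(x))$ is convex, it proves the same for $f(F_1(A_1x),\dots,F_m(A_mx))$ with arbitrary affine maps $A_i$. We prove the converse. Suppose that the $F_i$ are continuous on open convex sets and that all these functions are convex. Then a change of the scales in which the values of the $F_i$ are measured makes the composition rule applicable and the conjugate formula exact (Theorems 3 and 4). This leads to strong duality (Theorems 5 and 6) and extends to compositions of any depth (Corollary 1).

We also show that the result stops at the first repeated variable. If $f$ is componentwise increasing and $f(F(x),y)$ is convex, one dual variable separates $x\in\mathbb R^n$ from $y$. A convex function $f(F(x),x_1,y)$, with $y$ of large dimension, may need $n-3$ dual variables (Theorem 7), while $n$ always suffice.

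The closest earlier result is Debreu's theorem [5] on least concave utility functions (see also [10]). It concerns one inner function and increasing outer functions of one variable, and we use it to define the scales. Quasiconvex sums of functions of independent variables are treated in [4] and [6]. In [11], transformations of intermediate expressions are used to tighten relaxations. What we add is that the same scales work jointly, for any number of arguments and any outer function. The blockwise induction in Theorem 3 resembles the successive conjugation used in [8]. Theorem 7 uses two ideas from the theory of extended formulations, namely the passage to a matrix factorization [16] and the counting of parameters [7].

Section 2 introduces the canonical scales and section 3 the dual problems. Section 4 compares their optimal objective values. Section 5 treats some special cases.

## 2 Preliminaries

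All spaces are finite-dimensional. The words increasing and decreasing are meant in the weak sense. The conjugate of a function $k$ relative to a set $X$ is
$$k_X^*(p)=\sup_{x\in X}\{p^Tx-k(x)\},$$
and $\delta_X$ is the indicator function of $X$. We need two known results.

**Theorem 1** (cf. Theorem 31.1 in [13]) *If $k_1,k_2$ are proper convex functions and $ri(dom\,k_1)\cap ri(dom\,k_2)\ne\emptyset$, then*
$$\inf(k_1+k_2)=\max_p\{-k_1^*(p)-k_2^*(-p)\}.$$

In particular, if a real-valued concave function lies below a real-valued convex function on a nonempty convex set, then some affine function lies between them.

**Theorem 2** (cf. [5]) *Let $k_0$ be a continuous real-valued convex function on a convex set $U$. Let $\mathcal K$ be the set of continuous convex functions $k:U\to\mathbb R$ such that $k(z)\le k(z')$ if and only if $k_0(z)\le k_0(z')$. Then there is $u\in\mathcal K$ such that every $k\in\mathcal K$ equals $\theta\circ u$ for a convex function $\theta$ on $u(U)$.*

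In the rest of this section, $U$ is a nonempty open convex set, $F:U\to\mathbb R$ is continuous, and $I$ is the interval $F(U)$.

**Definition 1** *We denote by $\mathcal C$ the set of functions $\varphi:I\to\mathbb R$ for which $\varphi\circ F$ is convex. Its increasing and decreasing members form the sets $\mathcal C^+$ and $\mathcal C^-$. For $t\in I$ we put*
$$\varphi^\uparrow(t)=\inf\{\varphi(t'):t'\in I,\ t'\ge t\},\qquad \varphi^\downarrow(t)=\inf\{\varphi(t'):t'\in I,\ t'\le t\}.$$

Replacing $F$ by $-F$ interchanges the roles of the two signs and of the two arrows.

**Proposition 1** *Let $\varphi\in\mathcal C$.*

*(a) $\varphi$ is continuous. Either it is monotone, or it has a minimizer $t_0$ and is decreasing to the left and increasing to the right of $t_0$.*

*(b) Each of $\varphi^\uparrow$ and $\varphi^\downarrow$ belongs to $\mathcal C$ or is identically $-\infty$.*

*(c) If $t<t'$ and $\varphi(t')<\varphi(t)$, then the set $\{z\in U:F(z)\ge t\}$ is convex.*

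*Proof* (a) The function $\varphi\circ F$ is continuous, and each compact subinterval of $I$ is covered by the image of a compact segment in $U$. Taking convergent subsequences of preimages in this segment shows that $\varphi$ is continuous. Its sublevel sets are continuous images of convex sets, hence intervals. A continuous quasiconvex function on an interval has the stated shape.

(b) If $\varphi$ is increasing, then $\varphi^\uparrow=\varphi$. If it is decreasing, then $\varphi^\uparrow$ is constant, possibly $-\infty$. Otherwise $\varphi^\uparrow(t)=\varphi(\max\{t,t_0\})$.

In the last case let $c>\varphi(t_0)$. The function $\max\{\varphi^\uparrow\circ F,c\}$ equals $\max\{\varphi\circ F,c\}$ on $\{F>t_0\}$ and equals $c$ on $\{\varphi^\uparrow\circ F<c\}$. These two open sets cover $U$. So the function is locally convex, and therefore convex. Now let $c\downarrow\varphi(t_0)$. The argument for $\varphi^\downarrow$ is symmetric.

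(c) Quasiconvexity gives $\varphi^\downarrow(t)=\varphi(t)$, so $\varphi^\downarrow\in\mathcal C^-$. Suppose that $\varphi^\downarrow(s)=\varphi^\downarrow(t)$ for some $s<t$ in $I$. Then the convex function $\varphi^\downarrow\circ F$ is constant on the nonempty open set $\{s<F<t\}$, and so it is minimal there. This contradicts $\varphi^\downarrow(t')<\varphi^\downarrow(t)$. Hence $\{F\ge t\}$ is the sublevel set $\{\varphi^\downarrow\circ F\le\varphi^\downarrow(t)\}$. □

**Proposition 2** *For each sign $\sigma$ there is $\psi^\sigma\in\mathcal C^\sigma$ such that every $\varphi\in\mathcal C^\sigma$ equals $\theta\circ\psi^\sigma$ for a convex increasing function $\theta$ on $\psi^\sigma(I)$.*

*Proof* Let $\sigma=+$. Take a sequence $(\varphi_\nu)_{\nu\ge1}$ that is dense in $\mathcal C^+$ for uniform convergence on compact subintervals. Choose $c_\nu>0$ so that $\varphi_0=\sum_\nu c_\nu\varphi_\nu$ converges in this sense. Then $\varphi_0\in\mathcal C^+$, and $\varphi_0(s)=\varphi_0(t)$ implies $\varphi(s)=\varphi(t)$ for all $\varphi\in\mathcal C^+$.

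Theorem 2, applied to $k_0=\varphi_0\circ F$, gives a function $u=\psi^+\circ F$ with $\psi^+\in\mathcal C^+$. For $\varphi\in\mathcal C^+$ and $\varepsilon>0$, the function $(\varphi+\varepsilon\varphi_0)\circ F$ belongs to $\mathcal K$. It is therefore a convex increasing function of $u$. Let $\varepsilon\downarrow0$. □

**Definition 2** *We call $\psi=(\psi^+,\psi^-)^T$ the canonical scale of $F$, and we write $u=(u^+,u^-)^T=\psi\circ F$.*

Both $u^+$ and $u^-$ are convex, and either may be constant. Two choices of $\psi^\sigma$ are convex increasing functions of each other, so they differ by an affine transformation.

**Proposition 3** *Let $\varphi\in\mathcal C$ and let $\ell$ be an affine minorant of $\varphi\circ F$. Then there are a sign $\sigma$ and numbers $q\ge0$ and $c$ such that*
$$\ell\le qu^\sigma+c\le\varphi\circ F\quad\text{on }U.$$
*If $\varphi$ is increasing, one can take $\sigma=+$.*

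*Proof* Suppose first that $\varphi$ is not monotone, and let $t_0$ be a minimizer. We claim that $\ell\le\varphi^\uparrow\circ F$ or $\ell\le\varphi^\downarrow\circ F$. Otherwise there are $z_1,z_2$ with $F(z_1)<t_0<F(z_2)$ and $\ell(z_1),\ell(z_2)>\varphi(t_0)$. Some point $z$ between them has $F(z)=t_0$, and then $\ell(z)>\varphi(F(z))$, a contradiction.

By Proposition 1(b) and symmetry we may thus assume that $\varphi$ is increasing. Write $\varphi=\theta\circ\psi^+$. On $J=\psi^+(I)$, the function
$$\omega(s)=\sup\{\ell(z):z\in U,\ u^+(z)\le s\}$$
is concave and increasing, and $\omega\le\theta$. Hence some affine function $qs+c$ lies between $\omega$ and $\theta$.

If $q<0$, then for $s,s'\in J$ and $\bar s=\max\{s,s'\}$ we have
$$\omega(s)\le\omega(\bar s)\le q\bar s+c\le qs'+c\le\theta(s').$$
In that case a constant also lies between $\omega$ and $\theta$. So we may take $q\ge0$, and it remains to put $s=u^+(z)$. □

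## 3 The composed optimization problem and its duals

Let $F_i:U_i\to\mathbb R$, $i=1,\dots,m$, and $G_j:V_j\to\mathbb R$, $j=1,\dots,l$, be continuous functions on nonempty open convex sets. Put $U=\prod_iU_i$, $V=\prod_jV_j$ and
$$F(z)=(F_1(z_1),\dots,F_m(z_m))^T,\qquad G(z')=(G_1(z'_1),\dots,G_l(z'_l))^T.$$
The outer functions $f:F(U)\to\mathbb R$ and $g=(g_1,\dots,g_k)^T:G(V)\to\mathbb R^k$ are arbitrary.

By *data* we mean a nonempty convex set $X\subseteq\mathbb R^n$, with $n$ arbitrary, together with affine maps $A$ and $B$ such that $A(X)\subseteq U$ and $B(X)\subseteq V$. The primal problem is
$$(P)\qquad\inf\{f(F(Ax)):x\in X,\ g(G(Bx))\le0\}.$$
The form studied in [15] corresponds to $Ax=(x,\dots,x)$ and $Bx=(x,\dots,x)$. Optimal objective values are denoted by $v(\cdot)$.

### 3.1 The Lagrange and the Fenchel-Lagrange dual problems

Two of the duals of [15] read
$$(D_L)\qquad\sup_{t\ge0}\ \inf_{x\in X}\{f(F(Ax))+t^Tg(G(Bx))\},$$
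$$(D_{FL})\qquad\sup_{p,q,q',\,t\ge0}\Big\{-f^*_{F(U)}(q)-(t^Tg)^*_{G(V)}(q')-(q^TF\circ A)^*_X(p)-(q'^TG\circ B)^*_X(-p)\Big\}.$$
The first depends only on the composed functions. The second also depends on the scales of the intermediate values.

For instance, let $m=1$, $F(z)=\|z\|^2$, $f(s)=\sqrt s$, $g=0$ and $Ax=x$. Then $f^*_{\mathbb R_+}(q)$ is $0$ for $q\le0$ and $+\infty$ for $q>0$, so $v(D_{FL})\le0$. On the other hand, $v(P)=v(D_L)$ is the distance from the origin to $X$.

### 3.2 The canonical dual problem

Let $\psi_i$ be the canonical scale of $F_i$. Put $u_i=\psi_i\circ F_i$ and $u(z)=(u_1(z_1),\dots,u_m(z_m))\in\mathbb R^{2m}$. For $q=(q_1,\dots,q_m)$ with $q_i=(q_i^+,q_i^-)^T\in\mathbb R^2_+$, the conjugate of $f$ in the canonical scales is
$$f^\sharp(q)=\sup_{s\in F(U)}\Big\{\sum_{i=1}^mq_i^T\psi_i(s_i)-f(s)\Big\}=\sup_{z\in U}\{q^Tu(z)-f(F(z))\}.$$
We abbreviate
$$\Lambda_f(p,q)=f^\sharp(q)+\sum_{i=1}^m(q_i^Tu_i)^*_{U_i}(p_i).$$
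The function $\Lambda_{t^Tg}(p',q')$ is defined in the same way, using the canonical scales of the $G_j$. The *canonical dual problem* is
$$(D_C)\qquad\sup_{\substack{p,\,p',\\ q\ge0,\ q'\ge0,\ t\ge0}}\Big\{-\Lambda_f(p,q)-\Lambda_{t^Tg}(p',q')+\inf_{x\in X}\big(p^TAx+p'^TBx\big)\Big\}.$$
It is a dual of Fenchel-Lagrange type in which every inner function has its own conjugate. For a problem without inequality constraints we omit all terms involving $g$, $G$ and $B$.

## 4 The relations between the optimal objective values

### 4.1 The general case

**Proposition 4** *For all data, $v(D_C)\le v(D_L)\le v(P)$.*

*Proof* Adding the inequalities $f^\sharp(q)\ge q^Tu(z)-f(F(z))$ and $(q_i^Tu_i)^*_{U_i}(p_i)\ge p_i^Tz_i-q_i^Tu_i(z_i)$ gives
$$p^Tz-\Lambda_f(p,q)\le f(F(z)),\qquad z\in U.\tag{1}$$
The same holds for $t^Tg$. Insert $z=Ax$ and $z'=Bx$, add, and take the infimum over $X$. This proves the first inequality. The second is weak Lagrange duality. □

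### 4.2 The conjugate of a convex composed function

The next result is the main step. Subtracting a convex function usually destroys convexity. If the function subtracted is canonical, minimization restores it.

**Proposition 5** *Let $h:U_1\times\mathbb R^N\to\mathbb R\cup\{+\infty\}$ be convex, with an open domain whose projection onto the first factor is $U_1$. Suppose that $h(z,y)=e(F_1(z),y)$ for some function $e$. Then, for each $q\ge0$ and each sign $\sigma$, the function*
$$h'(y)=\inf_{z\in U_1}\{h(z,y)-qu_1^\sigma(z)\}$$
*is convex.*

*Proof* Let $\sigma=+$, and use the notation of section 2 for $F_1$. For $t\in I$ and $r,y\in\mathbb R^N$ put
$$\varphi_r(t)=\inf_y\{e(t,y)-r^Ty\},\qquad m_t(y)=\inf\{e(t',y):t'\in I,\ t'\ge t\}.$$
The function $\varphi_r\circ F_1$ is convex and less than $+\infty$ on the open set $U_1$. Hence $\varphi_r$ belongs to $\mathcal C$ or is identically $-\infty$. Moreover, $-m_t^*(r)=\varphi_r^\uparrow(t)$, and $dom\,m_t$ is open and nonempty.

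We first show that $m_t$ is convex. This is clear if $\{F_1\ge t\}$ is convex. Otherwise Proposition 1(c) gives $\varphi_r(t')\ge\varphi_r(t)$ for all $r$ and all $t'\ge t$. By conjugation, $cl\,e(t',\cdot)\ge cl\,e(t,\cdot)$. Since $e(t',\cdot)$ and $e(t,\cdot)$ are proper convex functions with open domains, it follows that $e(t',\cdot)\ge e(t,\cdot)$. Thus $m_t=e(t,\cdot)$, which is convex.

Now let $(z_0,y_0),(z_1,y_1)\in dom\,h$ and $0<\lambda<1$. Put $t_j=F_1(z_j)$ and
$$y=(1-\lambda)y_0+\lambda y_1,\qquad\gamma=(1-\lambda)h(z_0,y_0)+\lambda h(z_1,y_1).$$
Choose $t\in I$ with $\psi^+(t)=(1-\lambda)\psi^+(t_0)+\lambda\psi^+(t_1)$. By Propositions 1(b) and 2, $\varphi_r^\uparrow$ is a convex function of $\psi^+$ or is identically $-\infty$. Hence, for every $r$,
$$-m_t^*(r)\le(1-\lambda)\varphi_r^\uparrow(t_0)+\lambda\varphi_r^\uparrow(t_1)\le\gamma-r^Ty.$$
This means that
$$m_t^{**}(y)\le\gamma.\tag{2}$$

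The indicator function of $dom\,h$ also satisfies the hypotheses of the proposition. Apply (2) to it, with $y_0$ and $y_1$ shifted by the same small vector. This shows that a neighbourhood of $y$ lies in the closure of the open convex set $dom\,m_t$. So $y\in dom\,m_t$, and therefore $m_t(y)=m_t^{**}(y)\le\gamma$.

Since $\psi^+$ is increasing, we obtain
$$h'(y)\le m_t(y)-q\psi^+(t)\le(1-\lambda)\big(h(z_0,y_0)-qu_1^+(z_0)\big)+\lambda\big(h(z_1,y_1)-qu_1^+(z_1)\big).$$
Taking the infimum over $z_0$ and $z_1$ finishes the proof. □

In the next theorem $f$ may take the value $+\infty$. The definitions of $f^\sharp$ and $\Lambda_f$ stay the same, and (1) remains true.

**Theorem 3** *Let $f:F(U)\to\mathbb R\cup\{+\infty\}$. Assume that $h=f\circ F$ is convex, with an open domain that projects onto each $U_i$. Then, for every $p$,*
$$(f\circ F)^*_U(p)=\min_{q\in\mathbb R^{2m}_+}\Big\{f^\sharp(q)+\sum_{i=1}^m(q_i^Tu_i)^*_{U_i}(p_i)\Big\}.\tag{3}$$
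*The minimum is attained at some $q$ with $q_i^+q_i^-=0$ for all $i$. If $f$ is componentwise increasing, one can take $q_i^-=0$ for all $i$.*

*Proof* We prove the following statement by induction on $m$. If $\ell_1,\dots,\ell_m$ are affine and $\sum_i\ell_i(z_i)\le h(z)$ on $U$, then there are functions $w_i=\lambda_iu_i^{\sigma_i}+c_i$ with $\lambda_i\ge0$ such that
$$\ell_i\le w_i\ \text{ on }U_i,\qquad\sum_{i=1}^mw_i(z_i)\le h(z)\ \text{ on }U.\tag{4}$$

For $m=1$ this is Proposition 3. Let $m>1$, write $y=(z_2,\dots,z_m)$, and extend $h$ by $+\infty$ outside $U$. The function
$$k_1(z_1)=\inf_y\Big\{h(z_1,y)-\sum_{i\ge2}\ell_i(z_i)\Big\}$$
is convex, majorizes $\ell_1$, is finite on $U_1$, and depends only on $F_1(z_1)$. Proposition 3 gives $w_1$ with $\ell_1\le w_1\le k_1$.

Put $h'(y)=\inf_{z_1}\{h(z_1,y)-w_1(z_1)\}$. This function majorizes $\sum_{i\ge2}\ell_i$, and it is convex by Proposition 5. Its domain is open and projects onto each of $U_2,\dots,U_m$. On the product of these sets it depends only on $F_2(z_2),\dots,F_m(z_m)$. The induction hypothesis, applied to $h'$, yields (4).

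If $f$ is componentwise increasing, so are the outer functions of $k_1$ and $h'$. All signs can then be taken to be $+$.

The inequality $\le$ in (3) follows from (1). If $h^*_U(p)$ is finite, apply (4) with $\ell_1(z_1)=p_1^Tz_1-h^*_U(p)$ and $\ell_i(z_i)=p_i^Tz_i$ for $i\ge2$. Put $q_i^{\sigma_i}=\lambda_i$, and set the other entry of $q_i$ to zero. Then
$$\sum_i(q_i^Tu_i)^*_{U_i}(p_i)\le h^*_U(p)+\sum_ic_i,\qquad f^\sharp(q)\le-\sum_ic_i.$$
Adding these gives the reverse inequality. □

We return to real-valued $f$ and obtain the converse of the composition rule.

**Theorem 4** *The following statements are equivalent.*

*(i) For all data, $x\mapsto f(F(Ax))$ is convex on $X$.*

*(ii) $f\circ F$ is convex on $U$.*

*(iii) $f\circ F=\tilde f\circ u$ for a convex and componentwise increasing function $\tilde f:\mathbb R^{2m}\to\mathbb R\cup\{+\infty\}$.*

*(iv) For all data, the problem without inequality constraints satisfies $v(P)=v(D_C)$.*

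*Suppose that these hold. If $f$ is componentwise increasing, $\tilde f$ can be chosen to depend only on $u_1^+,\dots,u_m^+$. If each $U_i$ is a whole space, $\tilde f$ can be chosen real-valued.*

*Proof* The equivalence of (i) and (ii) is clear, since $A$ may be the identity on $X=U$. The implication from (iii) to (ii) is the composition rule.

Assume (ii) and put $h=f\circ F$. Let $Q$ be the set of $q\ge0$ such that $q_i^+q_i^-=0$ for all $i$, and $q_i^\sigma=0$ whenever $u_i^\sigma$ is constant. If $f$ is componentwise increasing, require also $q_i^-=0$. The function
$$\tilde f(s)=\sup_{q\in Q}\{q^Ts-f^\sharp(q)\}$$
is convex and componentwise increasing, and $\tilde f\circ u\le h$. Applying (4) to an affine function that supports $h$ at a given point shows that equality holds at that point. This proves (iii).

If the $U_i$ are whole spaces, every nonconstant $u_i^\sigma$ is unbounded above. Given $s$ and a sign vector $\sigma$, choose $z^\sigma$ such that $u_i^{\sigma_i}(z_i^\sigma)\ge s_i^{\sigma_i}$ for each nonconstant $u_i^{\sigma_i}$. Then $\tilde f(s)\le\max_\sigma h(z^\sigma)<+\infty$.

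Still assuming (ii), apply Theorem 1 to $h$ and $\delta_{A(X)}$ and insert (3). This gives (iv). Finally, (iv) with $X=\{z\}$ and $A$ the identity states that $h(z)=\sup_{p,\,q\ge0}\{p^Tz-\Lambda_f(p,q)\}$. Hence (iv) implies (ii). □

*Remark 1* The canonical scales are the best convex ones even if $h=f\circ F$ is not convex. Suppose that $h$ has a real-valued convex minorant that is a function of $F$, and let $\check h$ be the largest one. Replacing $h$ by $\check h$ does not change $f^\sharp$ on $\mathbb R^{2m}_+$, so the right-hand side of (3) equals $\check h^*_U(p)$. Any other real-valued convex function $w$ that depends only on $F$ gives the upper bound $\sup_U(w-h)+w^*_U(p)$ for $h_U^*(p)$. This bound is at least $\check h^*_U(p)$.

### 4.3 The equivalence of $(D_L)$ and $(D_C)$ and strong duality

We use the constraint qualification of [15].

$(CQ)$ There is a feasible point $x'\in ri(X)$ at which every constraint that is not affine on $X$ holds strictly.

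**Theorem 5** *Assume that $f\circ F$ is convex on $U$ and that each $g_i\circ G$ is convex on $V$. Then $v(D_L)=v(D_C)$ for all data. If $(CQ)$ is fulfilled, then*
$$v(P)=v(D_L)=v(D_C),$$
*and $(D_C)$ has an optimal solution provided that $v(P)>-\infty$.*

*Proof* Fix $t\ge0$. The convex set $\{(Ax,Bx):x\in X\}$ lies in the open set $U\times V$. By Theorem 1, the infimum in $(D_L)$ equals
$$\max_{p,p'}\Big\{-(f\circ F)^*_U(p)-(t^Tg\circ G)^*_V(p')+\inf_{x\in X}(p^TAx+p'^TBx)\Big\}.$$
Apply Theorem 3 to both conjugates, noting that the scales of the $G_j$ do not depend on $t$. The infimum in $(D_L)$ thus equals the maximum of the objective of $(D_C)$ over $p,p',q,q'$. This proves the first assertion.

If $v(P)=-\infty$, Proposition 4 gives the rest. Otherwise, by $(CQ)$ and Theorem 28.2 in [13], the infimum in $(D_L)$ equals $v(P)$ for some $t\ge0$. □

*Remark 2* Under the convexity assumptions of Theorem 5, suppose that all $U_i$ and $V_j$ are whole spaces. Then Theorem 4 rewrites $(P)$ as a problem that satisfies the convexity and monotonicity hypotheses of Theorems 3–5 in [15]. Under $(CQ)$, all three duals of that paper are exact for the rewritten problem.

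It is even enough that the constraints describe a convex set. Let
$$S=\{z'\in V:g_i(G(z'))<0,\ i=1,\dots,k\}$$
be nonempty, open and convex, and let $V_j'$ be its projections. On $\prod_jV_j'$, the function $\delta_S$ is the composition of $G$ with the indicator function of $\{s:g_i(s)<0,\ i=1,\dots,k\}$. We denote by $\Lambda_S$ the function of section 3.2 formed with this outer function and with the restrictions of the $G_j$ to $V_j'$.

**Theorem 6** *Assume that $f\circ F$ is convex, that $S$ is open and convex, and that $\{z'\in V:g(G(z'))\le0\}\subseteq cl\,S$. Assume also that $Bx'\in S$ for some $x'\in X$. Then*
$$v(P)=\max_{p,\,p',\ q\ge0,\ q'\ge0}\Big\{-\Lambda_f(p,q)-\Lambda_S(p',q')+\inf_{x\in X}(p^TAx+p'^TBx)\Big\}.$$

*Proof* If $x$ is feasible, then $B((1-\lambda)x+\lambda x')\in S$ for $0<\lambda\le1$. Since $f\circ F$ is continuous,
$$v(P)=\inf_{x\in X}\{f(F(Ax))+\delta_S(Bx)\}.$$
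The open set $U\times S$ meets $\{(Ax,Bx):x\in X\}$, and hence also its relative interior. Apply Theorem 1, and then apply Theorem 3 to $f\circ F$ and to $\delta_S$. □

### 4.4 A variable that enters twice

If a composition is convex only for particular data, one might hope to compensate with a few more dual variables. The following definition allows any convex way of introducing them.

**Definition 3** *A convex function $h(x,y)$ splits with $d$ dual variables if there are convex functions $\alpha,\beta$ with values in $\mathbb R\cup\{+\infty\}$ such that*
$$h^*(p,r)=\inf_{q\in\mathbb R^d}\{\alpha(p,q)+\beta(q,r)\}\quad\text{for all }p,r.\tag{5}$$

Here $h$ is taken to be $+\infty$ outside its given domain. If $x\in\mathbb R^n$, then $d=n$ is always possible: take $\beta=h^*$ and let $\alpha$ be the indicator function of $\{p=q\}$.

Suppose that $h(x,y)=f(F_1(x),y)$ is convex on $U_1\times\mathbb R^W$, with $f$ componentwise increasing. Then Theorem 3 gives $d=1$, with $\alpha(p,q)=(qu_1^+)^*_{U_1}(p)$ for $q\ge0$. One further argument $x_1$ changes this completely.

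**Theorem 7** *Let $n\ge5$ and $W=(n-2)^6$. There are an open convex set $U_1\subseteq\mathbb R^n$, a convex function $F_1:U_1\to\mathbb R$ and a continuous, componentwise increasing function $f:\mathbb R^{2+W}\to\mathbb R$ such that*
$$h(x,y)=f(F_1(x),x_1,y)$$
*is convex on $U_1\times\mathbb R^W$ and does not split with fewer than $n-3$ dual variables.*

*Proof* *Step 1. Points and lines.* Put $N=n-2$ and $R=N^3$, and let
$$\mathcal V=\{1,\dots,N\}\times\{-R+1,\dots,NR\},\qquad\mathcal W=\{1,\dots,R\}^2.$$
Thus $|\mathcal V|=N(N+1)R$ and $|\mathcal W|=W$. For $a=(i,j)\in\mathcal V$ and $w=(b,c)\in\mathcal W$ define
$$s_a=\frac1{i+\sqrt2},\qquad t_a=js_a,\qquad\gamma_w=b\sqrt2+c,\qquad L_w(s,t)=t+\gamma_ws-b.$$
The numbers $\gamma_w$ are positive and distinct, and $L_w(s_a,t_a)=(j-bi+c)s_a$.

Let $E$ be the set of pairs $(a,w)$ with $L_w(s_a,t_a)=0$. Each $w$ occurs in exactly $N$ such pairs, and their values $s_a$ are distinct. In particular, $|E|=NW$.

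Let $\mathcal R\subseteq\mathbb R^E$ be the set of all vectors of the form
$$(\xi_a^Tq_w+\zeta_a+\kappa_w)_{(a,w)\in E},\qquad\xi_a,q_w\in\mathbb R^{N-2},\quad\zeta_a,\kappa_w\in\mathbb R.$$
This set is invariant under scalar multiplication and under adding a constant to all entries. It is the image of a polynomial map in $(N-1)(|\mathcal V|+W)$ variables. Since $(N-1)|\mathcal V|<W$, this number is less than $|E|$. Hence $\mathcal R$ lies in the zero set of a nonzero polynomial. We can therefore fix a vector $(m_{aw})\in\mathbb R^E$ whose distance $\delta$ from $\mathcal R$ in the maximum norm is positive.

*Step 2. The functions.* Choose smooth, compactly supported functions $\eta_w$ with $\eta_w(s_a)=m_{aw}$ for $(a,w)\in E$. For $\mu>0$ and $w=(b,c)$ put
$$e_w(s)=\exp(\gamma_ws-b+\mu\eta_w(s)),$$
and let $e_0=1$ and $\gamma_0=0$. We fix $\mu$ so small that the following hold.

(a) Every $e_w$ is increasing.

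(b) The function $\sqrt{e_v/e_w}$ is convex for all $v\in\mathcal W\cup\{0\}$ and $w\in\mathcal W$.

(c) For all $(a,w)\in E$,
$$e^{\mu m_{aw}}<1+\mu(m_{aw}+\delta),\qquad 2-e^{-\mu m_{aw}}-\mu^2>1+\mu(m_{aw}-\delta).$$

Only (b) needs a comment. It is trivial for $v=w$. For $v\ne w$ it states that $\chi=\log(e_v/e_w)$ satisfies $2\chi''+(\chi')^2\ge0$. As $\mu\to0$, this expression tends uniformly to $(\gamma_v-\gamma_w)^2>0$.

Consider the points
$$x^a=(s_a,s_a^2,\dots,s_a^{N-1},\,t_a,\,s_at_a,\,t_a^2)\in\mathbb R^n.$$
Every polynomial in $s_a$ of degree less than $N$ is an affine function of $x^a$. So is $L_w(s_a,t_a)^2$, because $N\ge3$. For each $w$, we interpolate at its $N$ points and add a large multiple of $L_w^2$. This gives an affine function $\ell_w$ on $\mathbb R^n$ with
$$\ell_w(x^a)\ge\frac{e^{-t_a}}{e_w(s_a)}\quad\text{for all }a\in\mathcal V,\tag{6}$$
and with equality when $(a,w)\in E$. For these pairs the right-hand side is $e^{-\mu m_{aw}}$.

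Let $U_1=\{x:\ell_w(x)>0\text{ for all }w\in\mathcal W\}$. This set contains all the $x^a$. Define
$$F_1(x)=\max_{w\in\mathcal W}\frac1{e_w(x_1)\ell_w(x)},\qquad k_v(x)=e_v(x_1)F_1(x).$$
By (b), each $k_v$ is a maximum of functions of the form $\rho^2/\ell$, with $\rho$ nonnegative and convex and $\ell$ positive and affine. So all $k_v$ are convex, including $k_0=F_1$. Put
$$f(\tau,s,y)=\max_{w\in\mathcal W}\{y_w+e_w(s)\max\{\tau,0\}\}.$$
This function is continuous, and it is componentwise increasing by (a). The composed function $h(x,y)=\max_w\{y_w+k_w(x)\}$ is convex.

By (6) we have $F_1(x^a)\le e^{t_a}$. Together with $k_w\ge1/\ell_w$ this gives
$$k_w\ge2-\ell_w\ \text{ on }U_1,\qquad k_w(x^a)\le e^{\mu m_{aw}}\ \text{ for }(a,w)\in E.\tag{7}$$

*Step 3. The lower bound.* Suppose that (5) holds with $d\le N-2$. Let $Q$ be the nonempty convex set of those $q$ for which neither $\alpha(\cdot,q)$ nor $\beta(q,\cdot)$ is identically $+\infty$.

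For $a\in\mathcal V$ let $y^a=(-k_w(x^a))_{w\in\mathcal W}$, so that $h(x^a,y^a)=0$. On $Q$ consider the convex functions
$$\alpha_a(q)=\inf_p\{\alpha(p,q)-p^Tx^a\},\qquad\beta_a(q)=\inf_r\{\beta(q,r)-r^Ty^a\}.$$
By (5) and the Young-Fenchel inequality, $\alpha(p,q)+\beta(q,r)\ge p^Tx^a+r^Ty^a$ for all $p,q,r$. Hence $\alpha_a$ and $\beta_a$ are finite on $Q$, and $-\alpha_a\le\beta_a$. Theorem 1 gives $\xi_a\in\mathbb R^d$ and $\zeta_a\in\mathbb R$ with
$$-\alpha_a(q)\le\xi_a^Tq+\zeta_a\le\beta_a(q),\qquad q\in Q.\tag{8}$$

For $w\in\mathcal W$ write $2-\ell_w(x)=p_w^Tx-c_w$, and let $r_w$ be the $w$-th unit vector. By (7), $h^*(p_w,r_w)\le c_w$. So there is $q_w\in Q$ with
$$\alpha(p_w,q_w)+\beta(q_w,r_w)\le c_w+\mu^2.$$
Put $M_{aw}=\xi_a^Tq_w+\zeta_a-\beta(q_w,r_w)$. For $(a,w)\in E$, the relations (7) and (8) give
$$M_{aw}\le-r_w^Ty^a=k_w(x^a)\le e^{\mu m_{aw}}$$
and
$$M_{aw}\ge p_w^Tx^a-c_w-\mu^2=2-e^{-\mu m_{aw}}-\mu^2.$$
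By (c), the vector $((M_{aw}-1)/\mu)_{(a,w)\in E}$ has distance less than $\delta$ from $(m_{aw})$. But this vector belongs to $\mathcal R$, a contradiction. Hence $d\ge N-1=n-3$. □

*Remark 3* Suppose that the function of Theorem 7 is rewritten as $\hat f(H_1(x),\dots,H_d(x),y)$, with convex $H_i$ and a real-valued, convex, componentwise increasing $\hat f$. The conjugate formula of [12] (Theorem 2 in [15]) then yields (5), so $d\ge n-3$. Thus the obstruction concerns all convex inner functions, and not only rescalings of the given ones.

## 5 Special cases

### 5.1 Compositions of arbitrary depth

Consider a finite rooted tree. Each leaf carries its own real variable, ranging over an open interval. Each other node $\nu$ applies a continuous real-valued function to the values of its children, and so computes a function $F_\nu$ of the variables below it. Let $u_\nu$ be $F_\nu$ written in its canonical scale. At a leaf with variable $z$ this is $(z,-z)$.

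**Corollary 1** *Suppose that the function computed at the root is convex. Then it is a convex and componentwise increasing function of the $u_\mu$, where $\mu$ runs over the children of the root. At every other node $\nu$ that is not a leaf, $u_\nu^+$ and $u_\nu^-$ are convex and componentwise increasing functions of the $u_\mu$, where $\mu$ runs over the children of $\nu$.*

*Proof* Each of these functions is convex and depends only on the values $F_\mu$ of the children. The children have disjoint sets of variables, so Theorem 4 applies. □

Hence an expression that is convex for all affine substitutions at its leaves can be rewritten, with at most twice as many nodes, so that the composition rule verifies its convexity. In this sense the rule used in [9] is complete. The rescaled outer functions need not belong to any library fixed in advance.

### 5.2 An inequality between two functions

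**Corollary 2** *Assume that $F_1$ does not attain its supremum and that $F_2(U_2)$ is the interior of $F_1(U_1)$. Then the set*
$$S=\{(z_1,z_2)\in U_1\times U_2:F_1(z_1)<F_2(z_2)\}$$
*is convex if and only if there is a strictly increasing function $\psi$ on $F_1(U_1)$ such that $\psi\circ F_1$ is convex and $\psi\circ F_2$ is concave.*

*Proof* Sufficiency is clear. Let $S$ be convex and take $\psi=\psi_1^+$. Proposition 5, with $h=\delta_S$ and $q=1$, shows that $-\psi\circ F_2$ is convex.

It remains to show that $\psi$ is injective. Each function $\varphi_r$ from the proof of Proposition 5 is increasing, so it is a function of $\psi$. If $\psi(s)=\psi(t)$, then the open convex sets $\{F_2>s\}$ and $\{F_2>t\}$ have the same support function. They therefore coincide, and $s=t$. □

### 5.3 Explicit scales and the location problem

Let $F$ be as in section 2, and let $\psi$ be strictly increasing. Suppose that $\psi\circ F$ is convex, and that it is affine on some convex subset of a line on which it takes all its values. Restriction to this subset shows that $\varphi\circ\psi^{-1}$ is convex for each $\varphi\in\mathcal C^+$. So we may take $\psi^+=\psi$. If no set $\{F\ge t\}$ with $t\in int(I)$ is convex, then $\psi^-$ is constant by Proposition 1(c).

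In dimension at least two, both observations apply to the following functions.

| $F(z)$ | $U$ | $u^+(z)$ |
|---|---|---|
| $\sum_j\lvert z_j\rvert^\rho$, $\rho\ge1$ | $\mathbb R^n$ | $\lVert z\rVert_\rho$ |
| $\sum_je^{z_j}$ | $\mathbb R^n$ | $\log\sum_je^{z_j}$ |
| $-\prod_jz_j$ | $int(\mathbb R^n_+)$ | $-(\prod_jz_j)^{1/n}$ |

They also apply to the infimal distance $d(z)=\min_{a\in K}\gamma(z-a)$, where $K$ is nonempty, compact and convex and $\gamma$ is the gauge of a compact convex neighbourhood $C$ of the origin. Indeed, let $a\in K$ and $b\in C$ maximize the same nonzero linear function. Then $d(a+tb)=t$ for all $t\ge0$, so $u^+=d$.

By Theorem 4, a location objective $f(d_1(A_1x),\dots,d_m(A_mx))$ built from such distances is convex for all data if and only if $f$ is convex and componentwise increasing on $\mathbb R^m_+$. For this class of problems, which motivated [15], the assumptions on $f$ are therefore necessary without any rescaling.
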